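\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Sorting Embeddings Beyond Linear Features:\\ $2d+1$ Random Networks Separate All Finite Multisets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sorting each of $D$ features over the $n$ points of a multiset in $\R^d$ gives a permutation-invariant embedding. The theory of these embeddings has concentrated on linear features, for which injectivity forces $D$ to grow with $n$. In applications the features come from a neural network whose size is fixed before $n$ is known. We ask whether one such network can give an injective embedding for every $n$, and we prove that it can. If the features are $2d+1$ sigmoid networks, each with $d$ hidden units and random weights, then almost surely the embedding separates all finite multisets of all sizes at once. For $d\ge2$, neither the number of networks nor their width can be reduced, and no ReLU network has this property. The embedding has dimension $(2d+1)n$, uses $O(d^3)$ parameters and takes time near-linear in $n$. We also determine the optimal number of continuously differentiable features for a given size: it is exactly $2d$ whenever $d\ge2$ and $n\ge 2d+4$. The usual dimension count does not apply, because the number of parameters is bounded and the number of possible coincidences is not. We replace it by a count of transcendence degree based on Ax's theorem.
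\end{abstract}

\section{Introduction}

Sorting is a standard way to make a neural network ignore the order of its inputs. It is used to pool sets \citep{zhang2020}, to encode the nodes of a graph \citep{balan2022} and to compare empirical distributions through sliced Wasserstein distances \citep{kolouri2019}. In each case one computes a few scalar features of every point and sorts each feature separately. This discards the information about which values came from the same point, so two different inputs may receive the same code.

Let $\Phi=(\phi_1,\dots,\phi_D):\R^d\to\R^D$ be a feature map. We call its coordinates \emph{channels}. The sorting embedding of a multiset $X=\{x_1,\dots,x_n\}$ is
$$
\beta_\Phi(X)=\Big(\sort\big(\phi_i(x_1),\dots,\phi_i(x_n)\big)\Big)_{i=1}^D\in\R^{nD}.
$$
A model built on $\beta_\Phi$ can express every function of the multiset only if $\beta_\Phi$ is injective.

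The number of channels controls both the size and the cost of the embedding, and it has been studied closely for \emph{linear} features. \citet{balan2022} showed that $n!(d-1)+1$ channels suffice. This was reduced to $2nd+1$ by \citet{dym2024} and to $n(d-1)+1$ by \citet{dym2025}. In the plane, $O(\log n\log\log n)$ generic channels suffice \citep{matousek2008}, and \citet{hair2026} adapted that argument to linear codes of any fixed dimension. Every continuous injective embedding needs at least $nd$ outputs, and \citet{dym2025} single out the gap between this bound and the size of the sorting embedding. They also show that linear features cannot close it: $\Omega(d\log n)$ linear channels are necessary when $d\ge2$. This leaves two questions about the nonlinear features that are used in practice:
$$
\begin{array}{c}
\textit{Can one fixed network make the embedding injective for multisets of every size?}\\
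\textit{How many channels are needed when the features may be nonlinear?}
\end{array}
$$

The first question matters because a set encoder is chosen once and then applied to inputs of many sizes. The known guarantees for neural encoders need a larger network for larger $n$. For sum pooling \citep{zaheer2017} this is unavoidable: its width must be at least $nd$, and $2nd+1$ random analytic neurons suffice \citep{amir2023}. Evaluating that many neurons on $n$ points takes quadratic time. Sorting does not face this obstruction, since its output grows with $n$ while the network stays the same.

Two classical arguments suggest that about $2d+1$ channels should be enough, but neither applies to a fixed network. The $2d+1$ inner functions in the superposition theorem of \citet{kolmogorov1957} separate all measures on the cube. However, no finite family of continuously differentiable functions has Kolmogorov's representation property when $d\ge2$ \citep{vitushkin1967}. Alternatively, one can use transversality, drawing each channel from a family that takes arbitrary values on any $2n$ points. Such a family has at least $2n$ parameters.

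\paragraph{Main contributions.}
\begin{enumerate}
\item We answer the first question positively. For almost every choice of weights, $2d+1$ sigmoid networks of width $d$ separate all finite multisets in $\R^d$, and all finitely supported measures (Theorem~\ref{thm:main}). For data on a semialgebraic set of dimension $k$, the number of networks drops to $2k+1$ (Theorem~\ref{thm:general}). To our knowledge this is the first guarantee of this kind for a network with a standard activation whose size does not depend on $n$.
\item The result is sharp. For $d\ge2$, random networks have this property almost surely if and only if there are at least $2d+1$ of them and their width is at least $d$ (Theorem~\ref{thm:sharp}). ReLU networks of any size fail.
\item We answer the second question exactly for continuously differentiable features. For $d\ge2$ and every $n\ge2d+4$, the optimal number of channels is $2d$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
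\end{enumerate}

\section{Preliminaries}

We describe the model, the combinatorial property behind injectivity, and the two published theorems on which the main proof rests.

\paragraph{Problem setup.} We identify a finite multiset with its counting measure. For a finitely supported signed measure $\nu$, let $\phi_\#\nu$ be its image under a map $\phi$. Then $\beta_\Phi(X)=\beta_\Phi(Y)$ if and only if $(\phi_i)_\#(X-Y)=0$ for all $i$. We say that $\beta_\Phi$ is \emph{injective at size $n$} if it separates all multisets of $n$ points. Failure at size $n$ implies failure at all larger sizes, by adding common points. We write $[N]=\{1,\dots,N\}$ and $\dist(X,Y)=\min_{\pi}\big(\sum_p\|x_p-y_{\pi(p)}\|^2\big)^{1/2}$, where $\pi$ ranges over permutations.

\paragraph{Feature networks.} Let $\sigma(y)=e^y/(1+e^y)$. Each channel is a network with its own $h$ hidden units:
\begin{equation}\label{eq:net}
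\phi_i(x)=\sum_{j=1}^h c_{ij}\,\sigma(w_{ij}\cdot x+b_{ij}),\qquad i\in[D].
\end{equation}
We collect the weights in $\theta=(c,w,b)\in\R^M$, where $M=Dh(d+2)$, and denote the feature map by $\Phi_\theta$. ``Almost every'' refers to Lebesgue measure, so our positive results hold with probability one under any initialization that has a density. They also hold for $\tanh$, since $\tanh y=2\sigma(2y)-1$.

\subsection{Collisions}

\begin{defn}
Let $P\subset\R^d$ be finite. A point $x\in P$ \emph{collides in channel $i$} if $\phi_i(x)=\phi_i(x')$ for some $x'\in P\setminus\{x\}$. The map $\Phi$ is \emph{$r$-isolating} on $\Omega\subset\R^d$ if every nonempty finite $P\subset\Omega$ contains a point that collides in at most $r$ channels.
\end{defn}

\begin{prop}\label{prop:isolate}
Suppose $\Phi$ is $r$-isolating on $\Omega$, and let $\nu\neq0$ be a finitely supported signed measure on $\Omega$. Then $(\phi_i)_\#\nu\ne0$ for at least $D-r$ channels. In particular, if $D>r$, then $\beta_\Phi$ is injective on multisets in $\Omega$ at every size.
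\end{prop}

\begin{proof}
Apply the definition to the support of $\nu$ to get a point $x$. In each channel where $x$ does not collide, $(\phi_i)_\#\nu$ gives mass $\nu(\{x\})\ne0$ to $\phi_i(x)$.
\end{proof}

\subsection{Exponential functions}

For real-analytic functions $y_1,\dots,y_m$ on an open ball, let $\rank(y)$ be the maximal rank of their Jacobian matrix. They are \emph{independent modulo constants} if no nontrivial rational linear combination of them is constant. We write $\trdeg_K L$ for the transcendence degree of a field $L$ over $K$.

\begin{thm}[\citealp{ax1971}, Theorem 3]\label{thm:ax}
If $y_1,\dots,y_m$ are real-analytic on an open ball and independent modulo constants, then
$$
\trdeg_\R\R(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+\rank(y).
$$
\end{thm}

A set is \emph{definable} if it is obtained by Boolean operations and coordinate projections from real polynomial equations and inequalities in the coordinates and their exponentials.

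\begin{thm}[\citealp{wilkie1996,dries1994}]\label{thm:cells}
Every definable set is a finite union of connected real-analytic submanifolds. In particular, a countable definable set is finite.
\end{thm}

\section{Negative results when features have symmetries}\label{sec:negative}

We begin with a count that predicts the number $2d+1$, and with examples in which the prediction is wrong. Two disjoint sets of $n$ points have $2nd$ degrees of freedom. Equality of their embeddings imposes $nD$ equations. If these equations were independent, there would be no solution for $D>2d$. Symmetries of the features make them dependent.

\begin{prop}\label{prop:neg}
Let $d\ge2$ and let $D\ge1$ be arbitrary. In each of the following cases $\beta_\Phi$ fails to be injective at some size.
\begin{enumerate}
\item[(a)] $\Phi$ is affine on a nonempty open set, as every ReLU network is. Failure occurs at every $n$ with $\lceil D/(d-1)\rceil\le\log_2n+1$.
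\item[(b)] $\Phi$ has the form \eqref{eq:net} with $h<d$.
\item[(c)] $\phi_i(x)=x_d+f_i(x_1,\dots,x_{d-1})$ for arbitrary functions $f_i$.
\end{enumerate}
\end{prop}

\begin{proof}
Parts (a) and (b) use the cube construction of \citet{matousek2008} and \citet{dym2025}. Given vectors $v_1,\dots,v_r$ with $\|v_l\|=3^l\epsilon$ for some $\epsilon>0$, the convolution $(\delta_0-\delta_{v_1})*\dots*(\delta_0-\delta_{v_r})$ is the difference of two disjoint sets of $2^{r-1}$ points. Its image vanishes in any channel that is invariant under translation by some $v_l$. For (a), split the channels into $r=\lceil D/(d-1)\rceil$ groups of at most $d-1$, take $v_l$ orthogonal to the gradients in group $l$, and place a small cube in the open set. For (b), take $r=D$ and $v_i$ orthogonal to $w_{i1},\dots,w_{ih}$.

For (c), fix distinct $s_0,\dots,s_D\in\R^{d-1}$. Finitely supported integer measures on $\R$ form an integral domain under convolution. Hence the $D$ equations $\sum_{l=0}^D\delta_{f_i(s_l)}*\mu_l=0$ have a nonzero solution $(\mu_0,\dots,\mu_D)$. Placing $\mu_l$ on the line $\{s_l\}\times\R$ gives a nonzero integer measure whose image vanishes in every channel. Its positive and negative parts are the required multisets.
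\end{proof}

Part (c) shows that nonlinearity alone is not enough, even if the $f_i$ are drawn from an infinite-dimensional family. A positive result has to exclude every hidden dependence among the equations, for configurations of unbounded size.

\section{A fixed network as a multiset encoder}

For the networks \eqref{eq:net}, the obstruction in Proposition~\ref{prop:neg}(b) is the only one that survives a random choice of weights and $2d+1$ channels.

\begin{thm}\label{thm:main}
Let $h\ge d$. For almost every $\theta$, the map $\Phi_\theta$ is $2d$-isolating on $\R^d$. Consequently, if $D\ge2d+1$, then for almost every $\theta$ the embedding $\beta_{\Phi_\theta}$ is injective at every size.
\end{thm}

The order of the quantifiers matters. The weights are drawn first, and the multisets may then be chosen adversarially. If one multiset is fixed before the weights are drawn, $d+1$ linear channels already identify it \citep{tanguy2024}.

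We outline the argument here and give the proof in Appendix~\ref{app:main}. If the theorem failed, there would be a configuration of points that moves analytically with $\theta$, in which every point collides in $2d+1$ channels. Each collision is an algebraic relation among the exponentials of the preactivations. Ax's theorem allows at most as many independent relations of this kind as the points have degrees of freedom over the field of weights. The difficulty is that the preactivations may satisfy many rational linear relations, as they do on a lattice, and then most collisions can be redundant. We show that a collision is never redundant when it enlarges the rational span of the preactivations seen so far. A weighted greedy count then finds more than one such collision per degree of freedom.

Using Ax's theorem to control exponential equations with generic parameters is an idea from model theory \citep{zilber2002,bays2010}. In learning theory, \citet{khalife2023} used the Lindemann--Weierstrass theorem to separate discrete inputs with a sigmoid neuron. Here the inputs range over a continuum and may depend on the weights.

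\subsection{General case}

Data often lie on a set of lower dimension, such as a sphere, the sparse vectors or the range of a ReLU generator. These sets are semialgebraic, that is, described by finitely many polynomial equations and inequalities. The number of channels then depends only on the intrinsic dimension.

\begin{thm}\label{thm:general}
Let $\Omega\subset\R^d$ be a semialgebraic set of dimension $k$, and let $h\ge2d-k$. For almost every $\theta$, the map $\Phi_\theta$ is $2k$-isolating on $\Omega$.
\end{thm}

Theorem~\ref{thm:main} is the case $\Omega=\R^d$.

\subsection{Applications to set pooling and sliced distances}

With $D=2d+1$ and $h=d$, the embedding has $(2d+1)n$ outputs, which is within a factor $2+1/d$ of the lower bound for all continuous injective embeddings. Table~\ref{tab:compare} compares it with earlier guarantees.

\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
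\toprule
Embedding & Outputs & Parameters & Evaluation time\\
\midrule
Sum of neurons \citep{amir2023} & $2nd+1$ & $\Theta(nd^2)$ & $O(n^2d^2)$\\
Sorted linear features \citep{dym2025} & $n^2(d-1)+n$ & $\Theta(nd^2)$ & $O(n^2d(d+\log n))$\\
Any sorted linear or ReLU features & $\Omega(nd\log n)$ & unbounded in $n$ & \\
Theorem~\ref{thm:main} & $(2d+1)n$ & $\Theta(d^3)$ & $O(nd(d^2+\log n))$\\
\bottomrule
\end{tabular}
\caption{Injective embeddings of $n$ points in $\R^d$, $d\ge2$. The third row is a lower bound. Time counts arithmetic operations, comparisons and evaluations of the activation.}
\label{tab:compare}
\end{table}

The next corollary collects three further consequences. Its proof is in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:app}
Let $D\ge2d+1$ and $h\ge d$. For almost every $\theta$, the following hold.
\begin{enumerate}
\item[(a)] For every $p\ge1$, the sliced distance
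$$
\Big(\frac1D\sum_{i=1}^D W_p\big((\phi_i)_\#\mu,(\phi_i)_\#\nu\big)^p\Big)^{1/p}
$$
is a metric on all finitely supported probability measures on $\R^d$. Here $W_p$ is the Wasserstein distance on $\R$. For $\mu\ne\nu$, at most $2d$ of the terms vanish.
\item[(b)] For each $n$ there are $\gamma,\alpha>0$, depending on $n$ and $\theta$, such that $\|\beta_{\Phi_\theta}(X)-\beta_{\Phi_\theta}(Y)\|\ge\gamma\dist(X,Y)^\alpha$ for all multisets $X,Y$ of $n$ points in $[-1,1]^d$.
\item[(c)] Every function $f:\R^d\to\R$ equals $\sum_{i=1}^Dg_i\circ\phi_i$ for some functions $g_i:\R\to\R$.
\end{enumerate}
\end{cor}

Part (a) concerns the generalized sliced Wasserstein distance of \citet{kolouri2019} as it is computed, with finitely many slices. By Proposition~\ref{prop:neg}, no finite number of linear or ReLU slices gives a metric on this class when $d\ge2$. Part (c) is a superposition theorem with Kolmogorov's number of terms and with small random networks as inner functions. The outer functions need not be continuous, so it does not conflict with \citet{vitushkin1967}.

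\section{The number of channels for smooth features}

We now show that the constants above cannot be improved. For random networks, Theorem~\ref{thm:main} gives the exact threshold in both parameters.

\begin{thm}\label{thm:sharp}
Let $d\ge2$ and let $\theta$ be standard Gaussian. The embedding $\beta_{\Phi_\theta}$ is almost surely injective at every size if and only if $D\ge2d+1$ and $h\ge d$.
\end{thm}

The proof is in Appendix~\ref{app:sharp}. One might hope that trained or hand-designed features need far fewer channels. They can save at most one.

\subsection{Lower bound using invariance of domain}

\begin{thm}\label{thm:lower}
Let $d\ge2$ and $D\le2d-1$. If $\Phi$ is continuously differentiable on some nonempty open subset of $\R^d$, then $\beta_\Phi$ is not injective at size $2d+4$.
\end{thm}

Comparing the dimensions of the input and the output gives only $D\ge d$. To double this bound, Appendix~\ref{app:lower} builds a chain of points in which almost all feature values cancel, so that a family with $d$ parameters leaves only $d-1$ free values in the embedding. \citet{sternfeld1985} proved that $2d+1$ terms are necessary in Kolmogorov's theorem. That result concerns the representation of all continuous functions, a stronger requirement than ours, and it does not imply Theorem~\ref{thm:lower}.

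\subsection{Upper bound using finiteness of collisions}

With $2d$ channels, the count in Section~\ref{sec:negative} predicts isolated solutions. The proof of Theorem~\ref{thm:main} confirms this, and isolated solutions can be avoided.

\begin{thm}\label{thm:upper}
Let $D=2d$ and $h\ge d$. For almost every $\theta$ and every $n$, there are $x_0\in\R^d$ and $\epsilon>0$ such that the feature map $x\mapsto\Phi_\theta(x_0+\epsilon\tanh x)$ gives an embedding that is injective at size $n$. Here $\tanh$ acts on each coordinate.
\end{thm}

The proof is in Appendix~\ref{app:upper}. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, for $d\ge2$ and $n\ge2d+4$ the least number of continuously differentiable channels that is injective at size $n$ is exactly $2d$. It is attained by a network with $O(d^3)$ parameters.

\section{Discussions}

We studied sorting embeddings with nonlinear features. With linear or ReLU features the number of channels must grow with the size of the multiset. With sigmoid features, one small random network works for all sizes, and its number of channels is within one of the optimum over all smooth features.

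The guarantee is about exact separation, and it has a cost in stability that no differentiable feature map avoids. Suppose $d\ge2$, the map $\Phi$ is differentiable at $x_0$, and $\lceil D/(d-1)\rceil\le\log_2n+1$. Apply the cube of Proposition~\ref{prop:neg}(a) to the derivative of $\Phi$ at $x_0$. This gives two multisets at distance $\Theta(\epsilon)$ whose embeddings differ by $o(\epsilon)$. So a bi-Lipschitz embedding still needs $\Omega(d\log n)$ channels. We do not bound the exponent in Corollary~\ref{cor:app}(b), and we make no claim about weights of finite precision.

Two further questions remain. First, we do not know whether $2d$ specially designed smooth channels can be injective at all sizes simultaneously. Theorem~\ref{thm:upper} chooses $x_0$ and $\epsilon$ after $n$, so the optimum for that problem is either $2d$ or $2d+1$. Second, our proof uses separate hidden units for each channel and the poles of the sigmoid. Extending it to a shared hidden layer, or to activations such as GELU, would cover more of the architectures in use.

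\appendix

\section{Proof of Theorems \ref{thm:main} and \ref{thm:general}}\label{app:main}

Throughout, $\Omega\subset\R^d$ is semialgebraic of dimension $k$, and $h\ge2d-k$. In particular $h\ge d$.

\subsection{Reduction to analytic families}

For an integer $J\ge1$, a \emph{$J$-pattern} consists of a number $N\ge2$, a set $I_p\subset[D]$ of exactly $J$ channels for each $p\in[N]$, and a partner $q(p,i)\in[N]\setminus\{p\}$ for each $i\in I_p$. Its solution set is the definable set
$$
Z=\big\{(\theta,x_1,\dots,x_N)\in\R^M\times\Omega^N:\ \text{the $x_p$ are distinct, and }\phi_i(x_p)=\phi_i(x_{q(p,i)})\text{ for all }p\text{ and }i\in I_p\big\}.
$$
An \emph{analytic family with excess $\ell\ge0$} is a real-analytic immersion of an open ball $U\subset\R^{M+\ell}$ whose image lies in $Z$ and whose $\theta$-component is a submersion.

\begin{lem}\label{lem:family}
(a) A $(2k+1)$-pattern has no analytic family.
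(b) If $\Omega=\R^d$, every analytic family of a $2d$-pattern has excess $0$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:general}, given Lemma~\ref{lem:family}]
If $\Phi_\theta$ is not $2k$-isolating, then $\theta$ lies in the projection of the solution set $Z$ of some $(2k+1)$-pattern. By Theorem~\ref{thm:cells}, $Z$ is a finite union of analytic submanifolds. On each of them the projection to $\theta$ has rank less than $M$ everywhere, since a chart around a point of rank $M$ would be an analytic family. By Sard's theorem the projection of $Z$ has measure zero. There are countably many patterns, so the theorem follows. The second statement of Theorem~\ref{thm:main} then follows from Proposition~\ref{prop:isolate}.
\end{proof}

\subsection{Sigmoids of monomials do not cancel}

Write $S(u)=u/(1+u)$, so that $\sigma(y)=S(e^y)$. Let $L$ be an algebraically closed field of characteristic zero, and let $z_1,\dots,z_s$ be algebraically independent over $L$. A \emph{monomial} is an element $\lambda z^\alpha$ with $\lambda\in L\setminus\{0\}$ and $\alpha\in\Z^s$.

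\begin{lem}\label{lem:residue}
Let $c_1,\dots,c_a\in L$ be linearly independent over $\Q$. Let $u_j,u_j'$ be monomials different from $-1$, with $u_j\ne u_j'$ for each $j\in[a]$. If
$$
\sum_{j=1}^ac_j\big(S(u_j)-S(u_j')\big)=0,
$$
then all $u_j$ and $u_j'$ lie in $L$.
\end{lem}

\begin{proof}
Choose $v\in\Z^s$ such that $\alpha\mapsto\alpha\cdot v$ is injective on the finite set consisting of $0$ and the exponents that occur. Substitute $z_l=z^{v_l}$ for a single variable $z$. Distinct monomials stay distinct, nonconstant ones stay nonconstant, and no denominator vanishes identically. So we may assume $s=1$.

If $u=\lambda z^\alpha$ with $\alpha\ne0$, then
$$
S(u)\,\frac{dz}{z}=\frac1\alpha\,\frac{d(1+u)}{1+u}.
$$
On $L\setminus\{0\}$ this form has residue $1/\alpha$ at each of the $|\alpha|$ simple roots of $1+u$, and it has no other pole. If $u$ is constant, the form $S(u)\,dz/z$ has no pole on $L\setminus\{0\}$.

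Suppose that $u_j$ is nonconstant for some $j$; the case of $u_j'$ is symmetric. Choose $z_0\neq0$ with $u_j(z_0)=-1$. Multiply the identity by $dz/z$ and take the residue at $z_0$. This gives $\sum_lc_lr_l=0$, where $r_l\in\Q$ is the residue of $(S(u_l)-S(u_l'))\,dz/z$. Hence $r_j=0$. So $u_j'$ has the same exponent as $u_j$ and satisfies $u_j'(z_0)=-1$. This forces $u_j'=u_j$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:family}}

Fix a $J$-pattern and an analytic family with excess $\ell$ on a ball $U$. Let $F$ be the field of fractions of the real-analytic functions on $U$. We regard the weights, the coordinates of the points, and the preactivations
$$
y_{ijp}=w_{ij}\cdot x_p+b_{ij}
$$
as elements of $F$. Algebraic closures are taken inside a fixed algebraic closure of $F$.

Since $\theta$ ranges over an open set, the $M$ weights are algebraically independent over $\R$. Let $K=\R(\theta)$. The projection of $\Omega$ to any $k+1$ coordinates is semialgebraic with empty interior, so it lies in the zero set of a nonzero polynomial. Therefore
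\begin{equation}\label{eq:intrinsic}
\trdeg_\R\R(x_p)\le k\qquad\text{for every }p.
\end{equation}

\paragraph{Active neurons.} Call a pair $(p,i)$ with $i\in I_p$ a \emph{collision}, and let $q=q(p,i)$. Neuron $j$ is \emph{active} for this collision if $y_{ijp}\ne y_{ijq}$ in $F$. In that case we call $y_{ijp}$ and $y_{ijq}$ active preactivations of the collision. Any $d$ of the vectors $w_{i1},\dots,w_{ih}$ have nonzero determinant, and $x_p-x_q\ne0$. So at least $h-d+1\ge1$ neurons are active. The inactive neurons cancel from the equation $\phi_i(x_p)=\phi_i(x_q)$, which becomes
\begin{equation}\label{eq:collision}
\sum_{j\text{ active}}c_{ij}\big(S(e^{y_{ijp}})-S(e^{y_{ijq}})\big)=0.
\end{equation}

List the $NJ$ collisions so that their numbers of active neurons satisfy $a_1\le a_2\le\dots\le a_{NJ}$. Let $Y_t\subset F$ be the $\Q$-linear span of $\R$ and the active preactivations of the first $t$ collisions. Set
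$$
m_t=\dim_\Q(Y_t/\R),\qquad m=m_{NJ},\qquad g=\#\{t\ge1:m_t>m_{t-1}\}.
$$

\paragraph{New points.} Let $V_0=K$. For $p\in[N]$, let $V_p\subset F$ be the $K$-linear span of $V_{p-1}$ and the coordinates of $x_p$. Set $\kappa_p=\dim_K(V_p/V_{p-1})\le d$, and call $p$ \emph{new} if $\kappa_p\ge1$. We bound $g$ from above and from below in terms of the new points.

\paragraph{Step 1: upper bound.} We claim that
\begin{equation}\label{eq:upper}
g+\ell\le\sum_{p\text{ new}}\min(\kappa_p,k).
\end{equation}

Let $\tau=\trdeg_KK(x_1,\dots,x_N)$. Adjoining $x_p$ to $K(x_1,\dots,x_{p-1})$ raises the transcendence degree by at most $\kappa_p$. By \eqref{eq:intrinsic}, it also raises it by at most $k$. So $\tau$ is at most the right side of \eqref{eq:upper}, and it suffices to prove $g+\ell\le\tau$.

Let $L_t$ be the algebraic closure of the field generated by $K(x_1,\dots,x_N)$ and the exponentials of the active preactivations of the first $t$ collisions. For every $y\in Y_t$, some positive power of $e^y$ is a real constant times a product of integer powers of these exponentials. Hence $e^y\in L_t$. In particular, $L_t=L_{t-1}$ if $m_t=m_{t-1}$.

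Suppose instead that $s=m_t-m_{t-1}>0$. In $Y_t/Y_{t-1}$, the active preactivations of collision $t$ generate a finitely generated torsion-free group of rank $s$. Choose $\eta_1,\dots,\eta_s\in Y_t$ representing a $\Z$-basis of this group, and let $z_l=e^{\eta_l}$. Every exponential in \eqref{eq:collision} has the form $\lambda z^\alpha$ with $\lambda\in L_{t-1}\setminus\{0\}$ and $\alpha\in\Z^s$, and at least one has $\alpha\ne0$. These exponentials are positive functions, so none equals $-1$. The two exponentials of an active neuron are distinct. The coefficients $c_{ij}$ lie in $L_{t-1}$ and are linearly independent over $\Q$. By Lemma~\ref{lem:residue}, the elements $z_1,\dots,z_s$ cannot be algebraically independent over $L_{t-1}$. Since $L_t$ is algebraic over $L_{t-1}(z_1,\dots,z_s)$, we get $\trdeg_{L_{t-1}}L_t\le s-1$. Summing over $t$ gives
\begin{equation}\label{eq:tdupper}
\trdeg_\R L_{NJ}\le M+\tau+m-g.
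\end{equation}

Now choose $m$ active preactivations that form a basis of $Y_{NJ}/\R$, and list them together with their exponentials. By Theorem~\ref{thm:ax}, the transcendence degree of this list exceeds its Jacobian rank by at least $m$. Appending a function to the list cannot reduce this difference. Indeed, if the function is algebraic over the previous ones, its gradient is an $F$-linear combination of their gradients, so neither quantity changes. Otherwise the transcendence degree rises by one and the rank by at most one. Append all weights and all coordinates of the points. The rank becomes $M+\ell$, because the family is an immersion. Thus
$$
\trdeg_\R L_{NJ}\ge m+M+\ell.
$$
Together with \eqref{eq:tdupper}, this proves $g+\ell\le\tau$.

\paragraph{Step 2: lower bound.} We claim that
\begin{equation}\label{eq:lower}
g\ge\sum_{p\text{ new}}\left(\frac J2-\frac{d-\kappa_p}{2(h-d+1)}\right).
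\end{equation}

Fix a new point $p$. Let $A_p$ be the set of pairs $(i,j)$ such that $i\in I_p$ and $j$ is active for $(p,i)$. We first show that the rational relations modulo $V_{p-1}$ among the $y_{ijp}$, $(i,j)\in A_p$, form a space of dimension at most $d-\kappa_p$.

Suppose there are $r=d-\kappa_p+1$ independent relations, and note that $r\le d$. Write them as the rows of a rational matrix $\Lambda$. Let $W$ be the matrix with rows $w_{ij}$, $(i,j)\in A_p$. The biases lie in $K\subset V_{p-1}$. So the rows of $\Lambda W$ lie in the kernel of the surjective $K$-linear map
$$
K^d\to V_p/V_{p-1},\qquad v\mapsto v\cdot x_p.
$$
This kernel has dimension $r-1$, so every $r\times r$ minor of $\Lambda W$ vanishes. The entries of $W$ are algebraically independent, so these minors vanish for every real value of $W$. But $\Lambda$ has rank $r\le d$, so some real $W$ gives $\Lambda W=(I_r\ \ 0)$. This is a contradiction.

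We can therefore delete at most $d-\kappa_p$ pairs from $A_p$ so that the remaining $y_{ijp}$ are linearly independent over $\Q$ modulo $V_{p-1}$. Do this for every new $p$. Since $y_{ijp}\in V_p$, all the retained preactivations together are linearly independent over $\Q$ modulo $V_0$, and hence modulo $\R$.

Assign each triple $(i,j,p)$ with $(i,j)\in A_p$ to the collision $(p,i)$. If this is collision number $t$, give the triple weight $1/(2a_t)$. Before deletion, the triples at a new point have total weight $J/2$. Each deleted triple has weight at most $1/(2(h-d+1))$. So the total retained weight is at least the right side of \eqref{eq:lower}.

Let $n_t$ be the number of retained triples assigned to collision $t$. Their independence gives $n_1+\dots+n_t\le m_t$ for every $t$. Also $m_t-m_{t-1}\le2a_t$, because collision $t$ has at most $2a_t$ active preactivations. Therefore
$$
g\ \ge\ \sum_t\frac{m_t-m_{t-1}}{2a_t}\ \ge\ \sum_t\frac{n_t}{2a_t},
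$$
where the second inequality is summation by parts, using that $1/(2a_t)$ is positive and nonincreasing. The last sum is the retained weight. This proves \eqref{eq:lower}.

\paragraph{Step 3: conclusion.} For part (a), let $J=2k+1$. For a new point $p$, write $\mu=\min(\kappa_p,k)$. We have $d-\kappa_p\le(d-k)+(k-\mu)$ and $h-d+1\ge d-k+1$. Hence
$$
\frac{d-\kappa_p}{h-d+1}<1+k-\mu,
\qquad\text{and so}\qquad
\frac J2-\frac{d-\kappa_p}{2(h-d+1)}>\frac{k+\mu}{2}\ge\mu.
$$
If there is a new point, \eqref{eq:upper} and \eqref{eq:lower} contradict each other.

If there is no new point, \eqref{eq:upper} gives $g=0$, so every active preactivation is constant. For each $i\in I_1$ choose a neuron $j$ that is active for $(1,i)$. Then $b_{ij}=y_{ij1}-w_{ij}\cdot x_1$ lies in $\R(w)(x_1)$. By \eqref{eq:intrinsic}, this field has transcendence degree at most $k$ over $\R(w)$. But these $2k+1$ biases are algebraically independent over $\R(w)$. This contradiction proves (a).

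For part (b), let $k=d$ and $J=2d$. Each term in \eqref{eq:lower} is at least $d-(d-\kappa_p)/2\ge\kappa_p$. Comparing with \eqref{eq:upper} gives $\ell=0$. \qed

\section{Proof of Corollary \ref{cor:app}}\label{app:cor}

Fix $\theta$ such that $\Phi_\theta$ is $2d$-isolating.

(a) Symmetry and the triangle inequality follow from those of $W_p$ and Minkowski's inequality. If $\mu\ne\nu$, Proposition~\ref{prop:isolate} applied to $\mu-\nu$ shows that at least $D-2d\ge1$ terms are positive.

(b) We use the \L{}ojasiewicz inequality \citep[Theorem 6.4]{bierstone1988}: if $f_1,f_2$ are continuous subanalytic functions on a compact set and $f_2$ vanishes wherever $f_1$ does, then $|f_1|\ge\gamma|f_2|^\alpha$ for some $\gamma,\alpha>0$. On $[-1,1]^{2nd}$, take $f_1=\|\beta_{\Phi_\theta}(X)-\beta_{\Phi_\theta}(Y)\|$ and $f_2=\dist(X,Y)$. Both are continuous and subanalytic, because the features are analytic and sorting is semialgebraic. The condition on their zeros is injectivity at size $n$.

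(c) This is the duality between superpositions and finitely supported annihilating measures; see \citet{ismailov2008}. By Proposition~\ref{prop:isolate}, the linear map $\nu\mapsto((\phi_i)_\#\nu)_{i\in[D]}$ is injective on finitely supported signed measures. So $\nu\mapsto\int f\,d\nu$ defines a linear functional on its image. Extend this functional linearly to all $D$-tuples of finitely supported signed measures on $\R$. Let $g_i(t)$ be its value on the tuple with $\delta_t$ in position $i$ and zeros elsewhere. Taking $\nu=\delta_x$ gives $f(x)=\sum_ig_i(\phi_i(x))$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Sufficiency is Theorem~\ref{thm:main}, and $h\ge d$ is necessary by Proposition~\ref{prop:neg}(b). Let $h\ge d\ge2$. We show that with $D=2d$ channels, two distinct points have the same features with positive probability. The case $D<2d$ follows by dropping channels.

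Fix $x\ne x'$. For a differentiable function $f$, let
$$
E(f)=\big(f(x)-f(x'),\ \nabla f(x),\ -\nabla f(x')\big)\in\R^{2d+1}.
$$
The vectors $E(f)$ span $\R^{2d+1}$ as $f$ ranges over single neurons $z\mapsto\sigma(w\cdot z+b)$. Indeed, suppose $(\alpha,u,u')$ is orthogonal to all of them. Multiplying by $e^{-b}$ and letting $b\to-\infty$ gives
$$
(\alpha+u\cdot w)\,e^{w\cdot x}=(\alpha+u'\cdot w)\,e^{w\cdot x'}\qquad\text{for all }w.
$$
Since $e^{w\cdot(x-x')}$ is not a rational function of $w$, we get $\alpha=0$ and $u=u'=0$.

Choose neurons $f_0,\dots,f_{2d}$ whose vectors $E(f_i)$ form a basis, labeled so that $f_0(x)\ne f_0(x')$. For $i\in[2d]$, let $\phi_i=f_i-\lambda_if_0$, where $\lambda_i$ is chosen so that $\phi_i(x)=\phi_i(x')$. These channels have the form \eqref{eq:net}, since $h\ge2$. The vectors $E(\phi_i)$ are independent and have first coordinate zero. So the map $(z,z')\mapsto\Phi_\theta(z)-\Phi_\theta(z')$ vanishes at $(x,x')$ and has an invertible derivative there. By the implicit function theorem, it has a zero with $z\ne z'$ for all weights in a neighborhood of this $\theta$. The neighborhood has positive Gaussian measure. \qed

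\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

By adding constant channels we may assume $D=2d-1$. We use the following consequence of the constant rank theorem. If $G$ is a $C^1$ submersion on an open set, $f$ is $C^1$, and $df$ vanishes on $\ker dG$ throughout that set, then $f$ is locally a function of $G$.

\paragraph{A local normal form.} We find a nonempty open set $U$, two $C^1$ submersions $B,C:U\to\R^{d-1}$ and a $C^1$ function $\xi:U\to\R$ such that:
\begin{enumerate}
\item[(i)] on $U$, each channel is a function of $B$, of $C$ or of $\xi$;
\item[(ii)] at each point, the lines $\ker dB$ and $\ker dC$ are distinct, and $d\xi$ vanishes on neither.
\end{enumerate}
We shrink the open set after each of the following steps.

Take a point where the Jacobian of the first $d-1$ channels has maximal rank. Choose a maximal subfamily with independent gradients there, and complete it with linear functions to a submersion $B$ into $\R^{d-1}$. Near this point the first $d-1$ channels are functions of $B$. Construct $C$ in the same way from the next $d-1$ channels.

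If $\ker dB=\ker dC$ everywhere, the second group of channels is also locally a function of $B$. In that case replace $C$ by a linear submersion whose kernel differs from $\ker dB$ at some point, which is possible since $d\ge2$. In either case we may now assume that the two lines differ everywhere.

Let $f$ be the last channel. Suppose that $df$ vanishes on $\ker dB$ throughout some nonempty open subset, or on $\ker dC$ throughout such a subset. Then $f$ is locally a function of $B$ or $C$ there, and we take for $\xi$ a linear function that vanishes on neither line at one point of that subset. Otherwise $df$ is nonzero on both lines on a dense open subset, and we take $\xi=f$. This gives (i) and (ii).

By (ii), the maps $(\xi,B)$ and $(\xi,C)$ are local coordinate systems, and $(B,C)$ is an immersion. Shrink $U$ so that all three are injective. We write points in the coordinates $(s,v)=(\xi,B)$, translated so that $(0,0)\in U$. For $(s,s',v)$ near zero, there is a unique point $(s',\Gamma(s,s',v))$ with the same value of $C$ as $(s,v)$. The map $\Gamma$ is continuous and $\Gamma(0,0,0)=0$. Since $(B,C)$ is injective,
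\begin{equation}\label{eq:moves}
\Gamma(s,s',v)\ne v\qquad\text{whenever }s\ne s'.
\end{equation}

\paragraph{A chain of points.} Let $m=d+2$. For a sequence $s_1<\dots<s_{m+2}$ in a sufficiently small interval around $0$, set $v_1=0$ and $v_{j+1}=\Gamma(s_j,s_{j+2},v_j)$ for $j\in[m]$. Define
$$
\nu_s=\sum_{j=1}^m\big(\delta_{(s_j,v_j)}-\delta_{(s_{j+2},v_{j+1})}\big).
$$
The two points in each term have the same value of $C$, and the other two images telescope:
$$
C_\#\nu_s=0,\qquad
B_\#\nu_s=\delta_{v_1}-\delta_{v_{m+1}},\qquad
\xi_\#\nu_s=\delta_{s_1}+\delta_{s_2}-\delta_{s_{m+1}}-\delta_{s_{m+2}}.
$$
No positive atom of $\nu_s$ cancels a negative one. Indeed, $(s_l,v_l)=(s_{j+2},v_{j+1})$ would force $l=j+2$ and $v_{j+2}=v_{j+1}$, contrary to \eqref{eq:moves}. Hence $\nu_s$ determines $s_1,\dots,s_m$.

Fix $s_1,s_2,s_{m+1},s_{m+2}$. The map $(s_3,\dots,s_m)\mapsto v_{m+1}$ is continuous from a nonempty open subset of $\R^d$ to $\R^{d-1}$. By invariance of domain it is not injective. So there are sequences $s\ne\tilde s$ with the same $v_{m+1}$. The measure $\nu_s-\nu_{\tilde s}$ is nonzero, and its images under $B$, $C$ and $\xi$ vanish. By (i), its image vanishes in every channel. It is the difference of two multisets of $2m=2d+4$ points, which are therefore distinct and have the same embedding. \qed

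\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Take $\Omega=\R^d$ and fix a $2d$-pattern. Write its solution set $Z$ as a finite union of connected analytic submanifolds. By Sard's theorem, almost every $\theta$ is a regular value of the projection to the weights on each of them. If such a $\theta$ has a preimage in one of the submanifolds, a chart around that preimage is an analytic family. By Lemma~\ref{lem:family}(b), that submanifold has dimension $M$, so its fiber over $\theta$ is discrete. The fiber of $Z$ over $\theta$ is therefore countable. It is also definable, so it is finite by Theorem~\ref{thm:cells}.

For almost every $\theta$ this holds for all patterns at once. Fix such a $\theta$ and a size $n$. There are finitely many patterns with $N\le2n$. So there are only finitely many nonempty sets of at most $2n$ points in which every point collides in all $2d$ channels. Choose an open cube $x_0+(-\epsilon,\epsilon)^d$ that contains no point of any of these sets. The map $T(x)=x_0+\epsilon\tanh x$ sends $\R^d$ injectively into this cube.

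Suppose that two distinct multisets $X,Y$ of size $n$ have the same embedding under $\Phi_\theta\circ T$. Then $T_\#(X-Y)$ is nonzero, and its image vanishes in every channel of $\Phi_\theta$. Its support is a nonempty set of at most $2n$ points in the cube, and each of them must collide in every channel. This contradicts the choice of the cube. \qed

\end{document}
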